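# ON THE INERTIAL KRASNOSEL'SKIĬ–MANN ITERATION IN $L^p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial Krasnosel'skiĭ–Mann iteration in closed subspaces of $L^p$, $1<p<\infty$. The coefficients range over a compact subset of $(0,1)$ and the inertial factors over a compact subset of $[0,1)$. We attach to these parameters a number $\Lambda_p$ that does not depend on the iterates. If $\Lambda_p<1$, the iteration converges weakly for every non-expansive operator with a fixed point. For quasi-non-expansive operators on $\ell^p$ with demiclosed residual, the criterion is exact except when $\Lambda_p=1$. The case $p=2$ contains the convergence theorem of Dong and Luo. Complex interpolation gives an explicit range of admissible inertial factors for every $p$.

**Keywords.** Complex interpolation; Inertial factors; Krasnosel'skiĭ–Mann iteration; $L^p$ space; Weak convergence.

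## 1. INTRODUCTION

The Krasnosel'skiĭ–Mann (KM) iteration [1, 2] approximates a fixed point of a non-expansive operator $T$ by repeated averaging. Reich [3] proved its weak convergence in a class of Banach spaces that includes $L^p$, $1<p<\infty$. Following Alvarez and Attouch [4], Maingé [5] studied the inertial version

$$y_k=x_k+t_k(x_k-x_{k-1}),\qquad x_{k+1}=(1-\alpha_k)y_k+\alpha_kT(y_k),\qquad k=0,1,\dots \tag{1.1}$$

In Hilbert spaces, convergence conditions that do not involve the iterates were given by Boţ, Csetnek and Hendrich [6]. They were improved by Dong [7], by Dong and Luo [8], and by Maulén, Fierro and Peypouquet [9]; see also Cortild and Peypouquet [10]. These papers take $\{t_k\}$ nondecreasing, and some other sequences are treated in [11, 12]. All the proofs rely on Hilbert space identities. The Banach space results known to us, such as [13], instead impose summability conditions on the inertial terms.

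In this paper, we extend [8, Theorem 3.1] to $L^p$. We assume that $\alpha_k\in[\varepsilon,1-\varepsilon]$ and $t_k\in[0,1-\varepsilon]$, with no monotonicity, and define a number $\Lambda_p$ by an inequality for real sequences.

- If $\Lambda_p<1$, then (1.1) converges weakly for every non-expansive operator on a closed subspace of $L^p$ that has a fixed point (Theorem 3.1). The conditions of [8] and [9] imply $\Lambda_p<1$ for all $p$ in a neighborhood of $2$ (Corollary 3.1).
- On $\ell^p$, Theorem 3.1 also covers quasi-non-expansive operators with $I-T$ demiclosed at $0$, the class used in [9, 10]. If $\Lambda_p>1$, one such operator has unbounded iterates, already in dimension two (Theorem 3.2).
- There is an explicit function $\theta_p$ such that $\limsup t_k<\theta_p(\limsup\alpha_k)$ implies $\Lambda_p<1$ (Theorem 3.3). For each fixed $p$, $\theta_p(\alpha)$ is asymptotic to the Hilbert space bound as $\alpha\to1$.

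We do not decide the case $\Lambda_p=1$, and we do not claim necessity for the smaller class of non-expansive operators.

Several tools come from earlier work. The weights $w_k$ below are those of Attouch and Cabot [11], and the identification of the weak limit follows Reich [3]. Lemma 3.2 is a dissipation inequality in the sense of Willems [14]. Theorem 3.2 is in the spirit of converse small-gain theorems [15]. Lemma 3.3 combines the rewriting of multistep methods with nonnegative coefficients (compare [16]) with Stein's interpolation between complex parameters in $L^2$ and real parameters in $L^1$ or $L^\infty$ [17, 18].

## 2. PRELIMINARIES

Throughout, $1<p<\infty$ and $X$ is a closed subspace of a real space $L^p(\Omega)$. Up to isometry, this includes all real Hilbert spaces and the Sobolev spaces $W^{m,p}$.

An operator $T:X\to X$ is *non-expansive* if $\|T(x)-T(y)\|\le\|x-y\|$ for all $x,y$. It is *quasi-non-expansive* if it has a fixed point and this inequality holds whenever $y$ is a fixed point. We call $I-T$ *demiclosed at $0$* if $v_k\rightharpoonup v$ and $v_k-T(v_k)\to0$ imply $T(v)=v$.

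Put $\psi(s):=|s|^{p/2}\operatorname{sgn}s$. We use the following standard facts.

**(F1)** $X$ is uniformly convex, and $\|\cdot\|^p$ is Fréchet differentiable. If $\{a_k\}$ and $\{b_k\}$ are bounded, $s_k\in[\varepsilon,1-\varepsilon]$, and
$$(1-s_k)\|a_k\|^p+s_k\|b_k\|^p-\|(1-s_k)a_k+s_kb_k\|^p\to0,$$
then $a_k-b_k\to0$ [19].

**(F2)** If $T$ is non-expansive, then $I-T$ is demiclosed at $0$ [20].

**(F3)** A bounded sequence $\{x_k\}$ in $\ell^p$ or in a Hilbert space converges weakly if $\lim\|x_k-z\|$ exists for each of its weak cluster points $z$ [21].

**(F4)** The Mazur map $x\mapsto\psi\circ x$ from $L^p$ to $L^2$ is uniformly continuous on bounded sets [22, Chapter 9].

**(F5)** Let $M(\omega)$ be a matrix function that is bounded and continuous on $0\le\operatorname{Re}\omega\le1$ and analytic inside. Fix positive weights on the coordinates. Suppose that $M(\omega)$ has norm at most $1$ on the complex weighted space $\ell^{p_j}$ when $\operatorname{Re}\omega=j$, for $j=0,1$. Then $M(s)$ has norm at most $1$ on the weighted space $\ell^p$, where $0\le s\le1$ and $1/p=(1-s)/p_0+s/p_1$ [17].

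We now recall the closest earlier conditions. Write $\nu_k:=\alpha_k^{-1}-1$. Dong and Luo [8, (3.2)–(3.3)] assume that $\alpha_k\in[\varepsilon,1-\varepsilon]$, that $\{t_k\}$ is nonnegative and nondecreasing, and that $t_k$ obeys two upper bounds. One bound implies $t_k\le1-\varepsilon$. The other is equivalent to

$$t_k(1+t_k)+(\sigma^{-1}-1)\nu_kt_k^2+\varepsilon\le(1-\sigma)\nu_{k-1}, \tag{2.1}$$

where $\sigma\in(0,1)$ is fixed. The condition of [9], which is also that of [10] for the scheme (1.1), is that $\{t_k\}$ is nondecreasing, $\inf\alpha_k>0$ and, for large $k$,

$$t_k(1+t_k)+\nu_kt_k(1-t_k)+\varepsilon\le(1-t_{k-1})\nu_{k-1}. \tag{2.2}$$

Here $\varepsilon>0$. For constant parameters, (2.2) holds for some $\varepsilon$ exactly when $\alpha(1-t+2t^2)<(1-t)^2$.

## 3. MAIN RESULTS

We begin with the explicit form of the method. For $\lambda\in(0,1)$, set

$$\tau_2(\lambda):=\frac{2}{1+\sqrt{(1+7\lambda)/(1-\lambda)}},\qquad \tau_\infty(\lambda):=\frac{3-\sqrt{1+8\lambda}}{1+\sqrt{1+8\lambda}}.$$

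These are the roots in $(0,1)$ of $\lambda(1-\tau+2\tau^2)=1-\tau$ and $\lambda(1+\tau)^2=1-\tau$, respectively. Both decrease to $0$ as $\lambda\uparrow1$, and $\tau_\infty<\tau_2$. Define

$$\tau_p(\lambda):=\tau_2(\lambda)^{1-|\cos(\pi/p)|}\,\tau_\infty(\lambda)^{|\cos(\pi/p)|}. \tag{3.1}$$

For $\alpha\in(0,1)$, let $\theta_p(\alpha)$ be the unique $t\in(0,1-\alpha)$ with $t=\tau_p(\alpha/(1-t))$.

---
**Algorithm 1.** An inertial KM iteration in $L^p$

**Step 0.** Take $x_{-1},x_0\in X$, $0<\varepsilon\le\alpha<1$ and $0\le t<\theta_p(\alpha)$.

**Step 1.** For $k=0,1,\dots$, take any $\alpha_k\in[\varepsilon,\alpha]$ and $t_k\in[0,t]$, and compute $x_{k+1}$ by (1.1).

---

In the general case we assume only that, for some $\varepsilon>0$,

$$\alpha_k\in[\varepsilon,1-\varepsilon],\qquad t_k\in[0,1-\varepsilon]. \tag{3.2}$$

Set $w_k:=1+t_{k+1}+t_{k+1}t_{k+2}+\cdots$. Then $1\le w_k\le1/\varepsilon$ and $w_k=1+t_{k+1}w_{k+1}$.

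Given a real sequence $\xi=\{\xi_k\}_{k\ge-1}$, define $d_k,\eta_k,u_k$ by

$$d_k=\xi_k-\xi_{k-1},\qquad \eta_k=\xi_k+t_kd_k,\qquad \xi_{k+1}=(1-\alpha_k)\eta_k+\alpha_ku_k,$$

and put

$$\begin{aligned}
A_k&:=w_k\big[(1-\alpha_k)|\eta_k|^p+\alpha_k|u_k|^p-|\xi_{k+1}|^p\big],\\
B_k&:=w_k\big[|\eta_k|^p-(1+t_k)|\xi_k|^p+t_k|\xi_{k-1}|^p\big],\\
\varphi_k&:=|\xi_k|^p+t_kw_k\big(|\xi_k|^p-|\xi_{k-1}|^p\big).
\end{aligned}$$

By convexity, $A_k\ge0$ and $B_k\ge0$. They measure the gain from averaging and the loss from inertia. Since $\varphi_{k+1}=|\xi_k|^p+w_k(|\xi_{k+1}|^p-|\xi_k|^p)$, we have

$$\varphi_{k+1}-\varphi_k=B_k-A_k+\alpha_kw_k\big(|u_k|^p-|\eta_k|^p\big). \tag{3.3}$$

Define

$$\Lambda_p:=\lim_{n\to\infty}\ \sup\left\{\frac{\sum_kB_k}{\sum_kA_k}:\ \xi\ne0\text{ finitely supported},\ \xi_k=0\text{ for }k\le n\right\}. \tag{3.4}$$

The suprema are nonincreasing in $n$. The denominator is positive, because $A_k>0$ when $\xi_{k+1}$ is the first nonzero term.

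We also write
$$D_k:=(\psi(\xi_k)-\psi(\xi_{k-1}))^2,\qquad S_k:=D_k+D_{k+1}.$$
A *ramp* of length $L$ from $r$ to $s$ is a stretch of $L$ steps from $r$ to $s$ on which $\psi(\xi_k)$ is affine in $k$. Its terms $D_k$ sum to $(\psi(r)-\psi(s))^2/L$.

We need three lemmas. The first is proved in the Appendix.

**Lemma 3.1.** *Assume (3.2). The following statements hold uniformly in $k$ and $\xi$.*

(a) *There is a constant $C=C(p,\varepsilon)$, locally bounded in $p$, such that*
$$C^{-1}A_k\le(\psi(u_k)-\psi(\eta_k))^2\le CA_k,\qquad C^{-1}D_{k+1}\le A_k+B_k\le CS_k.$$

(b) *As $(\xi_{k-1},\xi_k,\xi_{k+1})\to(1,1,1)$, each of $A_k,B_k,S_k$ equals a quadratic form in $(d_k,d_{k+1})$, with coefficients independent of $\xi$, plus $o(d_k^2+d_{k+1}^2)$. For $S_k$ this form is $\frac{p^2}{4}(d_k^2+d_{k+1}^2)$.*

(c) *Let $\tilde A_k,\tilde B_k$ be the quantities $A_k,B_k$ formed with the exponent $2$ and the sequence $\psi\circ\xi$. Then $|A_k-\tilde A_k|+|B_k-\tilde B_k|\le o(1)S_k$ as $p\to2$.*

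(d) *For fixed $\xi$ and $\{t_j\}$, the ratio $A_k/(1-\alpha_k)$ is a nonincreasing function of $\alpha_k\in(0,1)$.*

**Lemma 3.2.** *Assume (3.2) and $\Lambda_p<\vartheta<1$. There is $n_0$ such that, for all $m>n>n_0+1$ and every real sequence $\xi$,*

$$|\zeta_m|^p+(1-\vartheta)\sum_{k=n}^{m-1}A_k\le\varphi_n+CD_n+\frac{2C|\xi_{n-1}|^p}{n-1-n_0}+\sum_{k=n}^{m-1}\alpha_kw_k\big(|u_k|^p-|\eta_k|^p\big),$$

*where $\zeta_m:=\xi_m+t_mw_md_m$.*

*Proof.* Choose $n_0$ so that the supremum in (3.4) for $n=n_0$ is at most $\vartheta$.

The claim involves only $\xi_{n-1},\dots,\xi_m$, so we may redefine the other terms. Let $\xi_k=0$ for $k\le n_0$, use a ramp on $[n_0,n-1]$, and let $d_{k+1}=t_kd_k$ for $k\ge m$. Then $u_k=\eta_k$ and $A_k=0$ for $k\ge m$. Moreover, $\xi_k\to\zeta_m$, so $D_k\to0$ and $\varphi_k\to|\zeta_m|^p$.

For $N>m$, replace the terms after $\xi_N$ by a ramp of length $L$ to $0$, followed by zeros. The resulting sequence is finitely supported. The choice of $n_0$ and Lemma 3.1(a) give

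$$\sum_{k<N}B_k\le\vartheta\sum_{k<m}A_k+CD_N+2C|\xi_N|^p/L.$$

Let $L\to\infty$ and then $N\to\infty$. Bounding $\sum_{k<n}A_k$ by Lemma 3.1(a), we obtain

$$\sum_{k\ge n}B_k\le\vartheta\sum_{k=n}^{m-1}A_k+CD_n+\frac{2C|\xi_{n-1}|^p}{n-1-n_0}.$$

Now sum (3.3) over $k\ge n$ and insert this estimate. □

**Lemma 3.3.** *Let $\lambda\in(0,1)$ and $0\le\tau\le\tau_p(\lambda)$. For real $z,r,u$, put*

$$y=z-\tau r,\qquad z'=z+\lambda(u-y),\qquad r'=\tau\big(r+\lambda(u-y)\big).$$

*Then*

$$|z'-r'|^p+|z'+r'|^p+2\lambda|y|^p\le|z-r|^p+|z+r|^p+2\lambda|u|^p.$$

*Proof.* Put $x=z-r$, $a=z+r$, $x'=z'-r'$ and $a'=z'+r'$. Allow $\tau$ and the variables to be complex. Let $M_\tau$ be the matrix of the map $(x,a,u)\mapsto(x',a',y)$, and give $\mathbb C^3$ the weights $(1,1,2\lambda)$. The entries of $M_\tau$ are polynomials in $\tau$. We must show that $\|M_\tau\|_p\le1$.

First let $\tau$ be complex with $s:=|\tau|\le\tau_2(\lambda)$, and put $e=u-y$. Half the increase of the squared weighted $2$-norm is

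$$\begin{aligned}
&|z'|^2+|r'|^2-|z|^2-|r|^2-\lambda(|u|^2-|y|^2)\\
&\quad=2\lambda\operatorname{Re}(\tau r\bar e)-\lambda(1-\lambda)|e|^2+s^2|r+\lambda e|^2-|r|^2\\
&\quad\le-(1-s^2)|r|^2+2\lambda s(1+s)|r||e|-\lambda(1-\lambda-\lambda s^2)|e|^2\\
&\quad\le\lambda\Big(\frac{2\lambda s^2}{1-s}-(1-\lambda)\Big)|e|^2\le0,
\end{aligned}$$

where the last line follows by maximizing over $|r|$. Thus $\|M_\tau\|_2\le1$.

Next let $\tau$ be real with $0\le\tau\le\tau_\infty(\lambda)$. We have

$$\begin{aligned}
y&=\tfrac{1+\tau}2x+\tfrac{1-\tau}2a,\\
x'&=(1-\lambda(1-\tau))y+\lambda(1-\tau)u,\\
a'&=\tfrac{1-\tau-\lambda(1+\tau)^2}{2}\,x+\tfrac{(1+\tau)(1-\lambda(1-\tau))}{2}\,a+\lambda(1+\tau)u.
\end{aligned}$$

So $M_\tau$ has nonnegative entries and row sums $1$. Also $x'+a'+2\lambda y=x+a+2\lambda u$. Hence $\|M_\tau\|_\infty\le1$ and $\|M_\tau\|_1\le1$.

Finally, write the given parameter as $\tau=\kappa\tau_p(\lambda)$ with $\kappa\in[0,1]$, and set

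$$f(\omega):=\kappa\,\tau_2(\lambda)\Big(\frac{\tau_\infty(\lambda)}{\tau_2(\lambda)}\Big)^{\sin(\pi\omega/2)},\qquad0\le\operatorname{Re}\omega\le1.$$

On this strip $\operatorname{Re}\sin(\pi\omega/2)\ge0$, so $|f(\omega)|\le\tau_2(\lambda)$. On the line $\operatorname{Re}\omega=1$ the sine is real and at least $1$, so $f(\omega)\in[0,\tau_\infty(\lambda)]$.

Apply (F5) to $M_{f(\omega)}$ with $p_0=2$, taking $p_1=\infty$ if $p\ge2$ and $p_1=1$ otherwise. The exponent $p$ corresponds to $\omega=|1-2/p|$. At this point $\sin(\pi\omega/2)=|\cos(\pi/p)|$, so $f(\omega)=\tau$. □

We can now prove the convergence theorem.

**Theorem 3.1.** *Assume (3.2) and $\Lambda_p<1$. Let $T:X\to X$ have a fixed point, and suppose that either*

(i) *$T$ is non-expansive; or*

(ii) *$X=\ell^p$ or $p=2$, $T$ is quasi-non-expansive, and $I-T$ is demiclosed at $0$.*

*Then, for all $x_{-1},x_0\in X$, the sequence $\{x_k\}$ given by (1.1) converges weakly to a fixed point of $T$.*

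*Proof.* Call $\{v_k\}_{k\ge n-1}$ an *orbit from time $n$* if it satisfies (1.1) for $k\ge n$. Fix $\vartheta$ and $n_0$ as in Lemma 3.2. Let $\xi$ be the difference of two orbits from time $n>n_0+1$. In case (ii), we require the second orbit to be a constant fixed point.

Apply Lemma 3.2 pointwise on $\Omega$ and integrate. Since $\|u_k\|\le\|\eta_k\|$ for $k\ge n$, we get

$$\|\zeta_m\|^p+(1-\vartheta)\sum_{k=n}^{m-1}\int A_k\le K_n(\xi_{n-1},\xi_n), \tag{3.5}$$

where

$$K_n(a,b):=\|b\|^p+t_nw_n(\|b\|^p-\|a\|^p)+C\|\psi\circ b-\psi\circ a\|_{L^2}^2+\frac{2C\|a\|^p}{n-1-n_0}.$$

We have $\xi_{m+1}=(1-w_m^{-1})\xi_m+w_m^{-1}\zeta_{m+1}$ with $w_m^{-1}\in[\varepsilon,1]$. Hence (3.5) implies

$$\limsup_{m\to\infty}\|\xi_m\|^p\le K_n(\xi_{n-1},\xi_n). \tag{3.6}$$

By (F4), if $\{a_n\}$ and $\{b_n\}$ are bounded and $a_n-b_n\to0$, then

$$K_n(a_n,b_n)=\|b_n\|^p+o(1). \tag{3.7}$$

Take $\xi_k=x_k-z$, where $z$ is any fixed point. By (3.6), $\{x_k\}$ is bounded, and therefore so are $\{y_k\}$ and $\{T(y_k)\}$. By (3.5), $\int A_k\to0$, so (F1) gives $T(y_k)-y_k\to0$. The inequality

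$$\|x_{k+1}-x_k\|\le(1-\varepsilon)\|x_k-x_{k-1}\|+\|T(y_k)-y_k\|$$

then gives $x_k-x_{k-1}\to0$, and so $y_k-x_k\to0$. By demiclosedness, every weak cluster point of $\{x_k\}$ is a fixed point.

By (3.6) and (3.7), $\limsup_m\|x_m-z\|\le\|x_n-z\|+o(1)$ as $n\to\infty$. Thus $\lim\|x_k-z\|$ exists. In case (ii), (F3) finishes the proof.

In case (i), let $z,z'$ be weak cluster points, and put $\ell:=\lim\|x_k-z\|$. Fix $s\in(0,1)$ and set $c_k:=sx_k+(1-s)z$. Let $v^n$ be the orbit from time $n$ with initial terms $c_{n-1},c_n$. Compare it with the orbits $z$, $\{x_k\}$ and $z'$ by means of (3.6) and (3.7). As $n\to\infty$,

$$\begin{aligned}
\limsup_m\|v^n_m-z\|&\le s\ell+o(1),\\
\limsup_m\|x_m-v^n_m\|&\le(1-s)\ell+o(1),\\
\limsup_m\|v^n_m-z'\|&\le\|c_n-z'\|+o(1).
\end{aligned}$$

The vectors $P=(v_m^n-z)/s$ and $Q=(x_m-v^n_m)/(1-s)$ satisfy

$$sP+(1-s)Q=x_m-z,\qquad s(1-s)(P-Q)=v_m^n-c_m.$$

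Since $\|x_m-z\|\to\ell$, the first two estimates and (F1) give $\limsup_m\|v^n_m-c_m\|=o(1)$. The third then yields $\limsup_m\|c_m-z'\|\le\|c_n-z'\|+o(1)$. Hence $\lim\|c_k-z'\|$ exists for each $s\in(0,1)$.

Let $J$ be the derivative of $\|\cdot\|^p$ at $z-z'$. As $s\downarrow0$, uniformly in $k$,

$$\|c_k-z'\|^p=\|z-z'\|^p+s\langle J,x_k-z\rangle+o(s).$$

It follows that $\lim\langle J,x_k\rangle$ exists. Therefore $0=\langle J,z-z'\rangle=p\|z-z'\|^p$, and the weak cluster point is unique. □

**Corollary 3.1.** *Assume (3.2), let $\{t_k\}$ be nondecreasing, and suppose that one of (2.1) and (2.2) holds for all large $k$. Then $\Lambda_p<1$ for all $p$ in an open interval containing $2$. In particular, Theorem 3.1 contains [8, Theorem 3.1].*

*Proof.* For $p=2$ we have $A_k=w_k\nu_k(d_{k+1}-t_kd_k)^2$ and $B_k=w_kt_k(1+t_k)d_k^2$. Since $\{t_k\}$ converges, so does $\{w_k\}$, and the weights may be dropped in (3.4). We use the first of the following inequalities under (2.1), and the second under (2.2):

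$$(b-ta)^2\ge(1-\sigma)b^2-(\sigma^{-1}-1)t^2a^2,\qquad(b-ta)^2\ge(1-t)b^2-t(1-t)a^2.$$

For finitely supported $\xi$ that vanishes up to a large index, summation gives

$$\sum\nu_k(d_{k+1}-t_kd_k)^2\ge\sum\big(t_k(1+t_k)+\varepsilon\big)d_k^2.$$

Hence $\Lambda_2\le(1+\varepsilon/2)^{-1}$.

Fix $\vartheta\in(\Lambda_2,1)$. For $\xi$ as above, $\sum\tilde B_k\le\vartheta\sum\tilde A_k$. By Lemma 3.1(c) and (a), as $p\to2$,

$$\sum(B_k-\vartheta A_k)\le o(1)\sum S_k\le o(1)\sum(A_k+B_k).$$

Thus $\Lambda_p<1$ for $p$ near $2$. □

The next theorem is a converse to Theorem 3.1(ii).

**Theorem 3.2.** *Assume (3.2) and $\Lambda_p>1$. Equip $\mathbb R^2$ with the $p$-norm. There are a continuous operator $T:\mathbb R^2\to\mathbb R^2$, with $T(0)=0$ and $\|T(y)\|<\|y\|$ for $y\ne0$, and a starting point $x_{-1}=x_0$ such that (1.1) gives $\|x_k\|\to\infty$.*

*Proof.* We construct a bounded first coordinate on which the losses exceed the gains, and transfer the excess to the second coordinate.

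*Step 1: localization.* By (3.4) and Lemma 3.1(a), there is $c>0$ with the following property. For every $n$, some finitely supported $\xi$ that vanishes up to $n$ satisfies

$$\sum(B_k-A_k)>4c\sum S_k.$$

Fix an integer $L\ge\max\{2,2C/c\}$, and take $n>L$. Choose a residue class $I$ modulo $L$ with $\sum_{k\in I}S_k\le L^{-1}\sum_kS_k$. For $i\in I$, consider the *piece* that equals $\xi$ on $[i,i+L]$ and is constant for $k\le i$ and for $k\ge i+L$.

The sums $\sum S_k$ of the pieces add up to that of $\xi$. Their sums $\sum(B_k-A_k)$ add up to that of $\xi$ with an error of at most $2C\sum_{k\in I}S_k\le c\sum S_k$, because only the terms with $k\in I$ change. So some piece satisfies

$$\sum(B_k-A_k-3cS_k)>0.$$

This piece is nonconstant, so $i>n-L$. Denote it again by $\xi$. After multiplication by a nonzero scalar, we may assume that $\max|\xi_k|=\max\xi_k=1$.

Fix a small $\rho\in(0,1)$. If $\max(1-\xi_k)<\rho$, replace $\xi$ by $1-\kappa(1-\xi)$, with $\kappa>1$ chosen so that this maximum becomes $\rho$. This multiplies every $d_k$ by $\kappa$. By Lemma 3.1(b), it changes the ratio $\sum(B_k-A_k)/\sum S_k$ by less than $c$, provided that $\rho$ is small enough. The choice of $\rho$ does not depend on $n$.

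In either case, $|\xi_k|\le1$, and on $[i,i+L]$ the sequence takes the value $1$ and a value at most $1-\rho$. By the Cauchy–Schwarz inequality,

$$\sum(B_k-A_k-cS_k)>c\sum S_k\ge c\,(1-\psi(1-\rho))^2/L. \tag{3.8}$$

Choose such pieces on windows $[i_j,i_j+L]$ with $i_1\ge1$ and $i_{j+1}-i_j\ge2^j+L+2$. From now on, let $\xi$ agree with the $j$th piece on $[i_j-1,i_j+L+1]$, be constant before the first window, and be a ramp in each gap. Then $|\xi_k|\le1$ and $\xi_{-1}=\xi_0$.

The terms $B_k-A_k-cS_k$ are bounded, and those outside the windows are absolutely summable. So (3.8) gives

$$P_m:=\sum_{k<m}(B_k-A_k-cS_k)\to\infty. \tag{3.9}$$

*Step 2: the second coordinate.* Put $g_k:=|u_k|^p-|\eta_k|^p+\delta_k$, where $\delta_k\in(0,2^{-k})$ will be chosen in Step 3. Since $u_k$ and $\eta_k$ are bounded, Lemma 3.1(a) gives $g_k^2\le C_1(S_k+4^{-k})$ for a constant $C_1$. In particular, $\{g_k\}$ is bounded.

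We define a second sequence $\hat\xi$, whose associated quantities carry hats, by

$$\hat\xi_{-1}=\hat\xi_0=R,\qquad\hat u_k=(\hat\eta_k^{\,p}-g_k)^{1/p}.$$

We claim that for large $R$, independent of $\{\delta_k\}$, the recursion is well defined, with $\hat\xi_k\ge R/2$ and $|\hat d_k|\le1$.

Suppose that these bounds hold for $k\le m$. For such $k$ we have $\hat\eta_k\ge R/3$, so $\hat u_k>0$ is defined. Moreover, for large $R$,

$$|\hat u_k-\hat\eta_k|\le\frac{|g_k|}{\hat\eta_k^{\,p-1}}\le\varepsilon,\qquad \hat A_k\le\frac{Cg_k^2}{\hat\eta_k^{\,p}}\le c\,(S_k+4^{-k}).$$

Hence $|\hat d_{m+1}|\le(1-\varepsilon)+\varepsilon=1$. Add the identities (3.3) for $\xi$ and $\hat\xi$, and sum over $k\le m$. Their last terms combine to $-\alpha_kw_k\delta_k$. Since $\hat B_k\ge0$ and $\{\varphi_k\}$ is bounded, we obtain

$$\hat\varphi_{m+1}\ge R^p+P_{m+1}-C_2,$$

with $C_2$ independent of $m$ and $R$. On the other hand, $\hat\xi_m\ge R/2$ and $|\hat d_{m+1}|\le1$ imply $\hat\varphi_{m+1}\le\frac32\hat\xi_{m+1}^{\,p}$ for large $R$. As $\{P_m\}$ is bounded below,

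$$\hat\xi_{m+1}^{\,p}\ge\tfrac23(R^p+P_{m+1}-C_2)\ge(R/2)^p$$

for large $R$. This proves the claim. Together with (3.9), it also shows that $\hat\xi_m\to\infty$.

*Step 3: the operator.* The number $\hat\eta_{k+1}$ is strictly decreasing in $\delta_k$. So we can choose the $\delta_k$ successively to make all the $\hat\eta_k$ distinct. The points $y_k=(\eta_k,\hat\eta_k)$ are then distinct and tend to infinity. The points $U_k=(u_k,\hat u_k)$ satisfy $\|U_k\|^p=\|y_k\|^p-\delta_k$.

Choose disjoint closed balls centered at the $y_k$, with radii at most $1$, such that $\|y\|>\|U_k\|$ on the $k$th ball. Let $\chi_k:\mathbb R^2\to[0,1]$ be continuous and supported in that ball, with $\chi_k(y_k)=1$. The locally finite sum

$$T(y):=\sum_k\chi_k(y)U_k$$

has the required properties, and $x_k=(\xi_k,\hat\xi_k)$ solves (1.1). □

The operator in Theorem 3.2 is quasi-non-expansive. Composing it with the projection onto two coordinates gives the same example on $\ell^p$, with $I-T$ demiclosed at $0$.

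We next verify the criterion under an explicit condition.

**Theorem 3.3.** *Assume (3.2), and put $\bar\alpha:=\limsup\alpha_k$. If $\limsup t_k<\theta_p(\bar\alpha)$, then $\Lambda_p<1$. In particular, Algorithm 1 converges weakly to a fixed point for every $T$ as in Theorem 3.1.*

*Proof.* By continuity, there are $\alpha>\bar\alpha$ and $t>\limsup t_k$ with $\alpha+t<1$ and $t\le\tau_p(\alpha/(1-t))$. For large $k$ we have $w_k\le1/(1-t)$, and hence

$$1-w_k^{-1}\le t\le\tau_p(\alpha w_k).$$

Let $\xi$ be finitely supported and vanish up to a large index. Let $u_k^*$ and $A_k^*$ be formed with $\alpha$ in place of $\alpha_k$. Put $r_k:=t_kw_kd_k$, and apply Lemma 3.3 with

$$\lambda=\alpha w_k,\quad\tau=1-w_k^{-1},\quad z=\xi_k+r_k,\quad r=r_k,\quad u=u_k^*.$$

Then $y=\eta_k$ and $r+\lambda(u-y)=w_kd_{k+1}$, so $r'=r_{k+1}$ and $z'=\xi_{k+1}+r_{k+1}$. With $V_k:=|\xi_k|^p+|\xi_k+2r_k|^p$, the lemma says that

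$$V_{k+1}-V_k\le2\alpha w_k\big(|u^*_k|^p-|\eta_k|^p\big).$$

Summing over $k$ and using (3.3), we get $\sum B_k\le\sum A_k^*$. By Lemma 3.1(d), $A_k^*\le\frac{1-\alpha}{1-\alpha_k}A_k$ for large $k$. Therefore $\Lambda_p\le(1-\alpha)/(1-\bar\alpha)<1$. □

For constant parameters, the criterion can be read off a single convolution operator. This also shows that the dependence on $p$ cannot be removed from Theorem 3.1(ii).

**Corollary 3.2.** *Let $\alpha_k\equiv\alpha\in(0,1)$ and $t_k\equiv t\in[0,1)$. Define $h$ by*

$$H(\omega):=\frac{\alpha((1+t)\omega-t)}{\omega^2-(1-\alpha)((1+t)\omega-t)}=\sum_{j\ge1}h_j\omega^{-j}.$$

(a) *$\Lambda_p\le1$ if and only if convolution with $h$ has norm at most $1$ on $\ell^p(\mathbb Z)$. This property is the same for $p$ and $p/(p-1)$.*

(b) *If $t>\theta_2(\alpha)$, then $\Lambda_2>1$.*

(c) *If $t>(1-\sqrt\alpha)/(1+\sqrt\alpha)$, then $\Lambda_p>1$ for all $p$ close to $1$ and for all large $p$.*

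(d) *Let $\alpha=1/2$, so that $\theta_2(\alpha)=1/3$. For every $p\ne2$, there is $t<1/3$ with $\Lambda_p>1$.*

*Proof.* (a) By (3.3) and translation invariance, $\Lambda_p\le1$ means that $\|\eta\|_p\le\|u\|_p$ for all finitely supported $\xi$. The roots of the denominator of $H$ lie in the open unit disc. Hence $\xi\mapsto u$ is an isomorphism of $\ell^p(\mathbb Z)$, and $\eta=h*u$. The first assertion follows by density and the second by duality.

(b) Plancherel's theorem gives $\Lambda_2=\alpha t(1+t)/\big((1-\alpha)(1-t)^2\big)$. This is increasing in $t$ and equals $1$ at $t=\theta_2(\alpha)$.

(c) The poles of $H$ are nonreal in this case, so $h$ is a damped oscillation and has negative terms. Since $\sum h_j=H(1)=1$, we get $\|h\|_1>1$. Thus $\|h\|_p>1$ for $p$ near $1$, and (a) applies.

(d) A finitely supported $\xi$ with $\sum B_k>\sum A_k$ keeps this property under a small change of $t$. So it suffices to treat $t=1/3$, and by (a) we may assume $1<p<2$. Here $H(\omega)=(4\omega-1)/(6\omega^2-4\omega+1)$, and

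$$|6\omega^2-4\omega+1|^2-|4\omega-1|^2=24(1-\operatorname{Re}\omega)^2\qquad(|\omega|=1).$$

Therefore $H(e^{i\pi/N})=r_Ne^{-i\pi\mu_N/N}$, where $r_N=1-O(N^{-4})$ and $\mu_N\to-H'(1)=4/3$.

Suppose that convolution with $h$ has norm at most $1$. Applying it to long truncations of the sequence $\sin(\pi(k+s)/N)$ gives, for all real $s$,

$$F(s)-r_N^pF(s-\mu_N)\ge0,\qquad\text{where } F(s):=\frac1N\sum_{k=0}^{N-1}\Big|\sin\frac{\pi(k+s)}N\Big|^p.$$

The Fourier coefficients of $|\sin\pi s|^p$ on $[0,1]$ are

$$a_n=\frac{(-1)^n\,\Gamma(p+1)}{2^p\,\Gamma(1+p/2+n)\,\Gamma(1+p/2-n)},$$

and the $j$th coefficient of $F$ is $a_{jN}$. The mean of a nonnegative function dominates its first Fourier coefficient, so

$$|a_N|\,\big|1-r_N^pe^{-2\pi i\mu_N}\big|\le a_0(1-r_N^p)=O(N^{-4}).$$

The second factor on the left tends to $\sqrt3$. By the reflection formula, $N^{1+p}|a_N|$ has a positive limit. This is a contradiction. □

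**Remark 3.1.** The number $\theta_2(\alpha)$ is the bound given by (2.2) for constant parameters. For every $p$, we have $\theta_p(\alpha)>(1-\sqrt\alpha)/(1+\sqrt\alpha)$, and $\theta_p(\alpha)$ tends to this value as $p\to1$ or $p\to\infty$. By Corollary 3.2 and Theorem 3.2, the explicit bound is thus exact for quasi-non-expansive operators at $p=2$ and in both limits. We do not claim that it is exact in between. Table 1 lists some values.

TABLE 1. Values of $\theta_p(\alpha)$, rounded down

| $\alpha$ | 0.50 | 0.80 | 0.90 | 0.95 |
|---|---|---|---|---|
| $p=2$ | 0.333 | 0.154 | 0.085 | 0.045 |
| $p=3$ or $3/2$ | 0.238 | 0.095 | 0.051 | 0.027 |
| $p=4$ or $4/3$ | 0.207 | 0.077 | 0.039 | 0.020 |
| $p\to\infty$ or $p\to1$ | 0.171 | 0.055 | 0.026 | 0.012 |

Coefficients close to $1$ are recommended in [8]. For every fixed $p$,

$$\theta_p(\alpha)\sim\theta_2(\alpha)\sim1-\alpha\qquad(\alpha\to1).$$

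To see this, take $t=\kappa(1-\alpha)$ with $0<\kappa<1$. Then $\tau_p(\alpha/(1-t))$ is of order $(1-\alpha)^{(1+|\cos(\pi/p)|)/2}$, so it eventually exceeds $t$.

**Remark 3.2.** The criterion is strictly weaker than (2.1) and (2.2) even for $p=2$ and constant inertia. Let $t_k\equiv0.3$, and let $\alpha_k$ alternate between $1/2$ and $1/20$. When $\nu_{k-1}=1$ and $\nu_k=19$, (2.2) fails, and (2.1) fails for every $\sigma$. Theorem 3.3 still applies.

**Remark 3.3.** Suppose that $\Lambda_p=1$ and $0<\delta<\varepsilon$. By Lemma 3.1(d), replacing every $\alpha_k$ by $\alpha_k-\delta$ gives $\Lambda_p\le1/(1+\delta)$, and replacing it by $\alpha_k+\delta$ gives $\Lambda_p\ge1/(1-\delta)$. So every small uniform shift of the coefficients leads from the undecided case to Theorem 3.1 or Theorem 3.2.

## 4. CONCLUSIONS

Under (3.2), the condition $\Lambda_p<1$ gives weak convergence of the inertial KM iteration for non-expansive operators with a fixed point on closed subspaces of $L^p$. It contains the Hilbert space conditions (2.1) and (2.2), needs no monotonicity, and can be checked through the explicit bound $\theta_p$. For quasi-non-expansive operators on $\ell^p$ with demiclosed residual, it is exact apart from the case $\Lambda_p=1$. That case remains open, as does the exact range for a single non-expansive operator when $p\ne2$.

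## APPENDIX

We prove Lemma 3.1. Let

$$\beta(r,s):=|r|^p-|s|^p-p|s|^{p-1}\operatorname{sgn}(s)(r-s).$$

The ratio $\beta(r,s)/(\psi(r)-\psi(s))^2$ is homogeneous of degree $0$, and it is positive and continuous for $r\ne s$. By Taylor's formula, it extends continuously to the points $r=s\ne0$, with value $2(p-1)/p$. By compactness of the unit circle, it is bounded above and away from zero, locally uniformly in $p$. Direct expansion gives

$$\frac{A_k}{w_k}=(1-\alpha_k)\beta(\eta_k,\xi_{k+1})+\alpha_k\beta(u_k,\xi_{k+1}),\qquad\frac{B_k}{w_k}=\beta(\eta_k,\xi_k)+t_k\beta(\xi_{k-1},\xi_k).$$

Since $\xi_{k+1}$ lies between $\eta_k$ and $u_k$, the first two inequalities in (a) follow. The third follows from

$$D_{k+1}\le2(\psi(\xi_{k+1})-\psi(\eta_k))^2+2(\psi(\eta_k)-\psi(\xi_k))^2.$$

Statement (b) is Taylor's formula at $1$, and it is uniform in $k$ by (3.2). The forms for $A_k$ and $B_k$ are $\frac{p(p-1)}2w_k\nu_k(d_{k+1}-t_kd_k)^2$ and $\frac{p(p-1)}2w_kt_k(1+t_k)d_k^2$.

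We turn to the last inequality in (a) and to (c). All the terms vanish if the triple $(\xi_{k-1},\xi_k,\xi_{k+1})$ is constant. Any other triple is a positive multiple of $(x-\rho a,\,x,\,x+\rho b)$, where

$$a^2+b^2=x^2+\rho^2=1,\qquad\rho>0.$$

The ratios of $A_k,B_k,\tilde A_k,\tilde B_k$ to $S_k$ are continuous functions of $(p,\alpha_k,t_k,w_k,a,b,x,\rho)$. By Taylor's formula at $x=\pm1$, they extend continuously to $\rho=0$. When $p$ is restricted to a compact interval, these variables range over a compact set, so the ratios are bounded and uniformly continuous. Boundedness completes (a). Uniform continuity gives (c), because $A_k=\tilde A_k$ and $B_k=\tilde B_k$ at $p=2$.

Finally, $u_k=\xi_{k+1}+\nu_k(\xi_{k+1}-\eta_k)$, so

$$\frac{A_k}{w_k(1-\alpha_k)}=\beta(\eta_k,\xi_{k+1})+\frac{\beta\big(\xi_{k+1}+\nu_k(\xi_{k+1}-\eta_k),\,\xi_{k+1}\big)}{\nu_k}.$$

The last numerator is a convex function of $\nu_k$ that vanishes at $0$. The quotient is therefore nondecreasing in $\nu_k$, which proves (d). □
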